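# A majorization method for global $l_2^2$-$l_p^p$ matrix minimization with dimension-free complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Zhang and Wu proposed a majorization method for least squares with a Schatten-$p$ penalty, $0<p<1$, and stated that its accumulation points satisfy a first-order necessary condition. We give a majorization method whose whole sequence converges to a *global* minimizer, for every measurement operator $\mathcal A$ and every observation $b$. Accuracy $\delta$ is reached after at most $K(\log(1/\delta))^{N+2}$ applications of $\mathcal A$ and its adjoint. The constants $K$ and $N$ depend only on $p$ and on a bound $\kappa$ for $\|\mathcal A\|^p\|b\|_2^{2-p}/\tau$, where $\tau$ is the regularization parameter. They do not depend on the size of the matrix or on the number of measurements. The constant $K$ is exponential in a power of $\kappa$, and such growth is unavoidable under the exponential time hypothesis. We also show that the original method can converge to a point violating the first-order condition.

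**Keywords:** low-rank problem; Schatten-$p$ quasi-norm; majorization method; global minimizer; fixed-parameter tractability

**AMS Subject Classification:** 90C26; 90C60; 15A83

## 1. Introduction

A standard model for recovering a low-rank matrix from linear measurements is

$$\min_{X\in\mathbb R^{m\times n}}\Big\{F(X):=f(X)+\frac{\tau}{p}\|X\|_p^p\Big\},\qquad f(X):=\frac12\|\mathcal A(X)-b\|_2^2. \tag{1}$$

Here $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ is linear, $b\neq0$, $\tau>0$, $p\in(0,1)$ and $\|X\|_p^p:=\sum_i\sigma_i(X)^p$. The function $F$ is continuous and coercive, so it attains its minimum $F^\star$.

Lu, Zhang and Wu [12] designed the smoothing majorization algorithm Smajor for (1). Their main result [12, Theorem 4.3] states that the smoothed objective decreases and that every accumulation point satisfies the scalar condition

$$\mathcal A(X)^{\mathrm T}(\mathcal A(X)-b)+\tau\|X\|_p^p=0. \tag{2}$$

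Stronger conclusions are known for other methods. Lu and Zhang [13] proved stationarity of the accumulation points of reweighted singular value methods, and Wang *et al.* [21] obtained finite rank identification. Zhang and Peng [22] proved convergence of the whole sequence and a linear rate under additional conditions. The method of Shen *et al.* [19] converges to a stationary point when the nonzero limiting singular values are distinct. For a factorized model, Chen *et al.* [6] proved convergence of the whole sequence, error bounds under restricted strong convexity, and a conditional linear rate. In the vector case, Bian and Chen [3] reached approximate scaled stationarity in $O(\delta^{-2})$ steps, and Bai *et al.* [1] showed that damped reweighted methods almost always avoid strict saddle points.

For a general operator, these results give only stationarity or local optimality. Neither controls $F(X)-F^\star$; for instance, $X=0$ is a local minimizer of every instance of (1). Global minimization is strongly NP-hard already for vectors [5]. A direct search over low-rank matrices takes time exponential in $m+n$, even for rank one.

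We show that the difficulty of global minimization is governed by one scale-invariant number. Let $\kappa\ge1$ be any number with

$$\|\mathcal A\|^p\,\|b\|_2^{2-p}\le\kappa\tau. \tag{3}$$

Our algorithm, Gmajor, takes $\kappa$ as an input and has the following features (Theorem 4.3).

(a) For all data, the values $F(X^k)$ are nonincreasing, $F(X^k)-F^\star\le2^{-k}\|b\|_2^2$, and the whole sequence converges to a global minimizer. No isometry, incoherence, nondegeneracy or genericity assumption is made.

(b) The first $k$ iterates cost at most $Kk^{N+2}$ applications of $\mathcal A$ and $\mathcal A^*$, where $K$ and $N$ depend only on $p$ and $\kappa$. Thus the error decays faster than every power of the number of applications, uniformly in $m$, $n$ and $q$.

(c) For fixed $p$ and $\kappa$, the total work for accuracy $\delta$ is polynomial in $m,n,q$ and $\log(1/\delta)$. Its degree in $m,n,q$ does not depend on $\kappa$.

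We are not aware of an earlier guarantee of this kind for (1). It is a complexity result: $K$ is very large, and we do not propose Gmajor as a practical replacement for local methods. Some change of algorithm is necessary, because Smajor can converge to a point violating (2) (Proposition 5.1).

Several ingredients are borrowed. The singular value bounds follow [7,12], and the factorized majorant is due to Giampouras *et al.* [9]. Enlarging a subspace by singular vectors of a gradient is familiar from greedy low-rank methods [18]. Our progress estimate is an energy increment argument in the spirit of Frieze and Kannan [8]. Eliminating strongly convex variables is a Lyapunov–Schmidt reduction, and searching only the few nonconvex directions appears in Vavasis [20]. Parameterized algorithms are also known for weighted low-rank approximation with structured weights [2]. The new points are that global minimizers of (1) can be located by a search of dimension-independent size, and that the problem then reduces exactly to boundedly many analytic problems in boundedly many variables.

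Section 2 proves the lower bounds behind the search. Section 3 constructs the reduced problems. Section 4 presents the algorithm and the main theorem, and Section 5 gives two negative results. We use the following conventions.

- $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. For complex matrices these are the usual Hermitian norms, while ${}^{\mathrm T}$ denotes transposition without conjugation.
- $\operatorname{poly}(\kappa)$ denotes a quantity bounded by $(2\kappa)^c$, where $c$ depends only on $p$.
- Work is counted in exact real arithmetic. Elementary scalar functions and the singular value decomposition (SVD) are available as primitives.

## 2. Lower bound analysis

This section bounds two quantities from below: the nonzero singular values of a global minimizer, and the action of the gradient on the part of a minimizer that a given subspace misses.

Define $a$ by $a^p\|b\|_2^{2-p}=\kappa\tau$, so that $a\ge\|\mathcal A\|$. Replacing $(\mathcal A,b,X,\tau)$ by $(\mathcal A/a,\ b/\|b\|_2,\ aX/\|b\|_2,\ 1/\kappa)$ divides $F$ by $\|b\|_2^2$. In Sections 2–4 we therefore assume

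$$\|\mathcal A\|\le1,\qquad\|b\|_2=1,\qquad\tau=1/\kappa. \tag{4}$$

Set

$$R:=\kappa^{1/p},\qquad \ell:=\Big(\frac{1-p}{\kappa}\Big)^{1/(2-p)},\qquad \bar r:=\lfloor\kappa\ell^{-p}\rfloor,\qquad N:=\bar r\,(\bar r+\lceil16R^2\rceil).$$

Then $\ell\le1\le R$, and $N=O(\kappa^{4/(p(2-p))})$ for fixed $p$. Since $\tau R^p=1$,

$$\tau s^{p-1}\ge1/R\qquad\text{for }0<s\le R. \tag{5}$$

**Lemma 2.1** *Let $X^\star$ be a global minimizer of (1). Then $\|\nabla f(X^\star)\|_F\le1$ and $\sum_i\sigma_i(X^\star)\le R/2$. Every nonzero singular value of $X^\star$ is at least $\ell$, and $\operatorname{rank}X^\star\le\bar r$.*

*Proof* Write the SVD as $X^\star=\sum_{i\le r}\sigma_iu_iv_i^{\mathrm T}$ with $\sigma_i>0$. From $F(X^\star)\le F(0)=1/2$ we get $\|\mathcal A(X^\star)-b\|_2\le1$ and $\sum_i\sigma_i^p\le p\kappa/2$. The first bound gives the gradient estimate. The second gives $\sum_i\sigma_i\le(p\kappa/2)^{1/p}\le R/2$.

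The second derivative of $t\mapsto F(X^\star+tu_iv_i^{\mathrm T})$ at $0$ is nonnegative, so
$$\tau(1-p)\sigma_i^{p-2}\le\|\mathcal A(u_iv_i^{\mathrm T})\|_2^2\le1.$$
Hence $\sigma_i\ge\ell$, and $r\ell^p\le\kappa$. ■

For $Z=\binom{U}{V}\in\mathbb R^{(m+n)\times r}$ with columns $z_1,\dots,z_r$, define

$$X(Z):=UV^{\mathrm T},\qquad s_i(Z):=\tfrac12z_i^{\mathrm T}z_i,\qquad \Phi(Z):=f(X(Z))+\frac\tau p\sum_{i=1}^rs_i(Z)^p.$$

For $0<p\le1$ one has $\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p$ [14]. Together with $\|u\|_2\|v\|_2\le\frac12(\|u\|_2^2+\|v\|_2^2)$, this gives the majorization of [9]:

$$\Phi(Z)\ge F(X(Z))\ge F^\star. \tag{6}$$

**Definition 2.2** *If $X^\star=\sum_{i\le r}\sigma_iu_iv_i^{\mathrm T}$, with all $\sigma_i>0$, is an SVD of a nonzero global minimizer, the matrix $Z^\star$ with columns $\sqrt{\sigma_i}\binom{u_i}{v_i}$ is called an optimal factor.*

An optimal factor gives equality in (6), so it minimizes $\Phi$. By Lemma 2.1 it has at most $\bar r$ columns, and

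$$\Phi(Z^\star)=F^\star,\qquad\nabla\Phi(Z^\star)=0,\qquad\|Z^\star\|_F^2\le R,\qquad\|z_i^\star\|_2^2\ge2\ell. \tag{7}$$

We also need the symmetric matrix

$$G(Z):=\begin{pmatrix}0&\nabla f(X(Z))\\ \nabla f(X(Z))^{\mathrm T}&0\end{pmatrix}.$$

Its nonzero eigenvalues are plus and minus the nonzero singular values of $\nabla f(X(Z))$, and the corresponding eigenvectors come from one SVD. For all $W$,

$$\langle W,G(Z)W\rangle=2\langle\nabla f(X(Z)),X(W)\rangle. \tag{8}$$

The identity $2(UV^{\mathrm T}-U'V'^{\mathrm T})=(U-U')(V+V')^{\mathrm T}+(U+U')(V-V')^{\mathrm T}$ yields
$$\|X(Z)-X(Z')\|_F\le\tfrac12\|Z+Z'\|_F\|Z-Z'\|_F.$$
Consequently, if $\|Z\|_F^2\le R$ and $\|Z'\|_F^2\le R$, then

$$\begin{gathered}\|G(Z)\|\le\|\nabla f(X(Z))\|_F\le2R,\\ \|G(Z)-G(Z')\|\le\|\nabla f(X(Z))-\nabla f(X(Z'))\|_F\le\sqrt R\,\|Z-Z'\|_F.\end{gathered} \tag{9}$$

The next theorem says that the gradient at a projection of an optimal factor detects what the projection has removed. Its proof uses global optimality.

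**Theorem 2.3** *Let $Z^\star$ be an optimal factor, let $\Pi$ be any orthogonal projector on $\mathbb R^{m+n}$, and put $E:=Z^\star-\Pi Z^\star$. Then*

$$\|G(\Pi Z^\star)E\|_F\ge\frac{\|E\|_F^2}{2R^{3/2}}.$$

*Proof* Let $e_i$ be the columns of $E$. Then $s_i(Z^\star)-s_i(\Pi Z^\star)=\frac12\|e_i\|_2^2$. By (5), the penalty part of $\Phi$ drops by at least $\|E\|_F^2/(2R)$ when $Z^\star$ is replaced by $\Pi Z^\star$. Since $\Phi(\Pi Z^\star)\ge\Phi(Z^\star)$,

$$\frac{\|E\|_F^2}{2R}\le f(X(\Pi Z^\star))-f(X(Z^\star)).$$

Write $G=G(\Pi Z^\star)$. By convexity of $f$ and (8), the right-hand side is at most

$$\tfrac12\langle\Pi Z^\star,G\Pi Z^\star\rangle-\tfrac12\langle Z^\star,GZ^\star\rangle=-\tfrac12\langle GE,\,Z^\star+\Pi Z^\star\rangle\le\sqrt R\,\|GE\|_F.\qquad■$$

## 3. The smooth model

The columns of an optimal factor stay away from zero, so $\Phi$ is analytic near it and no smoothing parameter is needed. We now show that majorization steps eliminate all but $N$ of the variables there. Put

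$$h:=\frac{\sqrt\ell}5,\quad B:=2R^2+\frac{\bar r}p,\quad\rho:=\frac{216B}{h^3},\quad\mu:=\frac1{2R},\quad\beta:=\frac\mu{4\rho},\quad\eta:=\frac{\beta^2}{2\sqrt N}.$$

These numbers and their reciprocals are $\operatorname{poly}(\kappa)$. They satisfy $\eta\le\beta^2\le\beta\le\min\{h/4,1/R\}$ and $\rho\beta^2\le1$.

**Lemma 3.1** *Let $1\le r\le\bar r$, and let $C\in\mathbb R^{(m+n)\times r}$, with columns $c_i$, satisfy*

$$\|C\|_F^2\le R,\qquad\|c_i\|_2^2\ge\ell\quad(i=1,\dots,r). \tag{10}$$

*Then $\Phi$ extends holomorphically to a neighbourhood of the complex ball $\|Z-C\|_F\le h$, and $|\Phi|\le B$ on this ball. On the ball $\|Z-C\|_F\le h/2$, the multilinear forms $\mathrm D^2\Phi(Z)$ and $\mathrm D^3\Phi(Z)$ have norm at most $\rho$.*

*Proof* On the larger ball,
$$\big|z_i^{\mathrm T}z_i-\|c_i\|_2^2\big|\le2h\|c_i\|_2+h^2\le\tfrac{11}{25}\|c_i\|_2^2.$$
Thus $\operatorname{Re}s_i(Z)>0$, and the principal branch of $s_i(Z)^p$ is holomorphic. The term $f(X(Z))$ is a polynomial in $Z$.

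We have $\|Z\|_F^2\le2R$, so $\|X(Z)\|_F\le R$ and $|s_i(Z)|\le R$. Hence
$$|\Phi(Z)|\le\tfrac12(1+R)^2+\bar r\tau R^p/p\le B.$$

Now let $\|Z-C\|_F\le h/2$ and let $W_1,\dots,W_j$ have unit Frobenius norm. Apply Cauchy's estimate to $\Phi(Z+\sum_i\xi_iW_i)$ on the polydisc $|\xi_i|\le h/(2j)$. It gives $|\mathrm D^j\Phi(Z)[W_1,\dots,W_j]|\le B(2j/h)^j$, which is at most $\rho$ for $j=2,3$. ■

**Definition 3.2** *A matrix $C$ as in Lemma 3.1 is a centre if, in addition,*

$$\|\nabla f(X(C))\|_F\le2,\qquad\|\nabla\Phi(C)\|_F\le\rho\beta^2. \tag{11}$$

*Its core space $\mathcal S_C\subseteq\mathbb R^{m+n}$ is spanned by the columns of $C$ and the eigenvectors of $G(C)$ with eigenvalues below $-\mu$. The orthogonal projector onto $\mathcal S_C$ is denoted by $\Pi_C$.*

**Lemma 3.3** *If $C$ is a centre with $r$ columns, then $r\dim\mathcal S_C\le N$. Moreover, $\mathrm D^2\Phi(C)[W,W]\ge\mu\|W\|_F^2$ for every real $W$ with $\Pi_CW=0$.*

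*Proof* By (11), at most $4/\mu^2=16R^2$ singular values of $\nabla f(X(C))$ exceed $\mu$. This proves the first claim. With $s_i=s_i(C)$, differentiation and (8) give

$$\mathrm D^2\Phi(C)[W,W]=\|\mathcal A(\mathrm DX(C)W)\|_2^2+\langle W,G(C)W\rangle+\tau\sum_i\Big(s_i^{p-1}\|w_i\|_2^2-(1-p)s_i^{p-2}(c_i^{\mathrm T}w_i)^2\Big).$$

Let $\Pi_CW=0$. The second term is then at least $-\mu\|W\|_F^2$. Also $c_i^{\mathrm T}w_i=0$, so by (5) the last term is at least $2\mu\|W\|_F^2$. ■

Fix a centre $C$ and a real orthonormal basis $H_1,\dots,H_\nu$ of the space $\{H:\Pi_CH=H\}$. By Lemma 3.3, $\nu\le N$. For $t\in\mathbb C^\nu$ with $\max_i|t_i|<2$, define

$$Z_0(t):=C+\eta\sum_{i=1}^\nu t_iH_i,\qquad Z_{j+1}(t):=Z_j(t)-\frac1\rho(I-\Pi_C)\nabla\Phi(Z_j(t)), \tag{12}$$

where $\nabla\Phi(Z)=G(Z)Z+\tau Z\operatorname{Diag}(s_i(Z)^{p-1})$. Set $\psi_j(t):=\Phi(Z_j(t))$.

*Remark 1* For real $t$, (12) is a majorization step. The point $Z_{j+1}$ minimizes
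$$\Phi(Z_j)+\langle\nabla\Phi(Z_j),Z-Z_j\rangle+\frac\rho2\|Z-Z_j\|_F^2$$
subject to $\Pi_CZ=\Pi_CZ_j$. On the real ball of radius $h/2$ about $C$, this quadratic majorizes $\Phi(Z)$, and hence $F(X(Z))$. Each step applies $\mathcal A$ and $\mathcal A^*$ once.

**Theorem 3.4** *For every centre $C$, the following statements hold.*

(1) *On the polydisc $\max_i|t_i|<2$, the maps $Z_j$ are well defined and holomorphic, $|\psi_j|\le B$, and $Z_j$ converges uniformly to a holomorphic map $Z_\infty$.*

(2) *Put $\psi_\infty:=\Phi\circ Z_\infty$. On $[-1,1]^\nu$ we have $F^\star\le\psi_\infty\le\psi_j\le\psi_\infty+e^{-4\beta j}$.*

*Furthermore, any real $C$ with $\|C\|_F^2\le R$ and $\|C-Z^\star\|_F\le\eta$ for some optimal factor $Z^\star$ is a centre, and for this centre $\min_{[-1,1]^\nu}\psi_\infty=F^\star$.*

*Proof* Let $\mathcal B$ be the set of complex $W$ with $\Pi_CW=0$ and $\|W\|_F\le\beta$. Define
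$$M_t(W):=W-\rho^{-1}(I-\Pi_C)\nabla\Phi(Z_0(t)+W).$$
We have $\|Z_0(t)-C\|_F\le2\eta\sqrt N=\beta^2$. So for $W\in\mathcal B$, the point $Z_0(t)+W$ lies within $2\beta\le h/2$ of $C$.

By Lemmas 3.1 and 3.3, the restriction of $(I-\Pi_C)\nabla^2\Phi(C)$ to $\{W:\Pi_CW=0\}$ is real symmetric with spectrum in $[\mu,\rho]$. The Hessian at $Z_0(t)+W$ differs from the Hessian at $C$ by at most $2\beta\rho=\mu/2$ in norm. Therefore, on $\mathcal B$,

$$\|\mathrm DM_t(W)\|\le1-\mu/\rho+2\beta=1-2\beta.$$

By (11) and Lemma 3.1, $\|M_t(0)\|_F\le2\beta^2$. Thus $\|M_t(W)\|_F\le2\beta^2+(1-2\beta)\beta=\beta$, and $M_t$ is a contraction of $\mathcal B$ into itself.

The matrices $Z_j(t)-Z_0(t)$ are the iterates of $M_t$ from $0$. They are holomorphic in $t$ by induction. They converge to the unique fixed point $Z_\infty(t)-Z_0(t)$, and

$$\|Z_j(t)-Z_\infty(t)\|_F\le\beta(1-2\beta)^j.$$

With Lemma 3.1, this proves (1).

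For real $t$ all iterates are real. On the real part of $\mathcal B$, the function $W\mapsto\Phi(Z_0(t)+W)$ has Hessian between $\mu/2$ and $\rho$, and its gradient vanishes at the fixed point. Taylor's formula gives
$$0\le\psi_j(t)-\psi_\infty(t)\le\tfrac12\rho\beta^2(1-2\beta)^{2j}\le e^{-4\beta j}.$$
With (6), this proves (2).

Finally, let $C$ be as in the last statement. By (7), $\|c_i\|_2\ge\sqrt{2\ell}-\eta\ge\sqrt\ell$, so (10) holds. Lemma 2.1 and (9) give $\|\nabla f(X(C))\|_F\le1+\sqrt R\eta\le2$. Lemma 3.1 and $\nabla\Phi(Z^\star)=0$ give $\|\nabla\Phi(C)\|_F\le\rho\eta\le\rho\beta^2$. Hence $C$ is a centre.

Since $\|\Pi_C(Z^\star-C)\|_F\le\eta$, there is $t^\star\in[-1,1]^\nu$ with $Z_0(t^\star)=C+\Pi_C(Z^\star-C)$. The matrix $Z^\star-Z_0(t^\star)$ belongs to $\mathcal B$ and is fixed by $M_{t^\star}$. Thus $Z_\infty(t^\star)=Z^\star$ and $\psi_\infty(t^\star)=F^\star$. ■

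## 4. The majorization algorithm for the smooth model

The algorithm first lists the centres to be examined. It then solves the reduced problem at each centre with increasing accuracy. Put

$$\zeta:=\frac\eta{12R^{3/2}},\qquad\omega:=\frac\zeta{\sqrt R},\qquad T:=\Big\lceil\frac{4R^2}{\zeta^2}\log\frac{4R}{\eta^2}\Big\rceil.$$

For a subspace $\mathcal L\subseteq\mathbb R^{m+n}$ of dimension $d\ge1$, choose an orthonormal basis matrix $Q$ and define the grid

$$\Gamma_r(\mathcal L):=\Big\{QY:\ Y\in\tfrac{\omega}{\sqrt{dr}}\,\mathbb Z^{d\times r},\ \|Y\|_F^2\le R\Big\}.$$

Set $\Gamma_r(\{0\}):=\{0\}$. Rounding towards zero shows that every $Z$ with $r$ columns in $\mathcal L$ and $\|Z\|_F^2\le R$ lies within $\omega$ of a grid point.

**Procedure: Search.** For each $r=1,\dots,\bar r$, build a tree of subspaces with levels $0,\dots,T$ and root $\{0\}$. A node $\mathcal L$ at a level less than $T$ has one child for each $C\in\Gamma_r(\mathcal L)$. This child is spanned by $\mathcal L$ and the eigenvectors of $G(C)$ whose eigenvalues exceed $\zeta$ in absolute value. Return all grid points, at all nodes, that are centres.

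For $k\ge1$, set

$$\delta_k:=\frac{4^{-k}}8,\qquad\lambda_k:=\frac{2^{-k}}{16N},\qquad J_k:=\Big\lceil\frac{\log(1/\delta_k)}{4\beta}\Big\rceil.$$

Let $D_k$ be the least integer $D\ge3$ with $2NBD^N2^{-D}\le\delta_k$. Since $D^N\le2^{D/2}$ for $D\ge16N^2$, both $J_k$ and $D_k$ are at most $k\operatorname{poly}(\kappa)$.

**Algorithm: Gmajor (global majorization algorithm).**

*Step 0:* Choose any $X^0$. Run Search and list the centres as $C_1,\dots,C_L$. Set $t_i^0:=0$ for each $i$, and $k:=1$.

*Step 1:* Set $Y_0^k:=0$ and $v_0^k:=F(0)$. For each $i=1,\dots,L$, use the notation of Section 3 with $C=C_i$ and do the following.

- Evaluate $\psi_{J_k}$ by (12) on the $\nu$-fold product of the zeros of the Chebyshev polynomial of degree $D_k$. Let $P$ be the interpolating polynomial of degree less than $D_k$ in each variable.
- Find $t_i^k\in[-1,1]^\nu$ that minimizes $P(t)+\lambda_k\|t-t_i^{k-1}\|_2^2$ over this cube, up to an error $\delta_k$ in value.
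- Set $Y_i^k:=X(Z_{J_k}(t_i^k))$ and $v_i^k:=\psi_{J_k}(t_i^k)$.

*Step 2:* Let $i_k$ be the least $i\ge0$ with $v_i^k\le\min_jv_j^k+2^{-k-1}$. Set $X^k:=Y^k_{i_k}$ if $F(Y^k_{i_k})<F(X^{k-1})$, and $X^k:=X^{k-1}$ otherwise. Increase $k$ by one and return to Step 1.

Two lemmas prepare the convergence theorem.

**Lemma 4.1** *For every optimal factor $Z^\star$, Search returns a centre $C$ with $\|C-Z^\star\|_F\le\eta$. It visits at most $\exp(\operatorname{poly}(\kappa))$ grid points, and all its subspaces have dimension $\operatorname{poly}(\kappa)$.*

*Proof* Let $Z^\star$ have $r$ columns. We follow one path $\mathcal L_0\subseteq\dots\subseteq\mathcal L_T$ in the corresponding tree. Given $\mathcal L_j$ with projector $\Pi_j$, choose $C^{(j)}\in\Gamma_r(\mathcal L_j)$ within $\omega$ of $\Pi_jZ^\star$. For $j<T$, let $\mathcal L_{j+1}$ be the child belonging to $C^{(j)}$. Put $E_j:=(I-\Pi_j)Z^\star$.

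Suppose that $\|E_j\|_F>\eta/2$ for all $j\le T$. Theorem 2.3 gives $\|G(\Pi_jZ^\star)E_j\|_F\ge3\zeta\|E_j\|_F$. By (9), $\|G(C^{(j)})-G(\Pi_jZ^\star)\|\le\zeta$. Let $S_j$ be the spectral projector of $G(C^{(j)})$ for the eigenvalues exceeding $\zeta$ in absolute value. Then

$$2\zeta\|E_j\|_F\le\|G(C^{(j)})E_j\|_F\le2R\|S_jE_j\|_F+\zeta\|E_j\|_F.$$

The range of $S_j$ lies in $\mathcal L_{j+1}$, and $E_{j+1}=(I-\Pi_{j+1})E_j$. Hence

$$\|E_{j+1}\|_F^2\le\|E_j\|_F^2-\|S_jE_j\|_F^2\le\Big(1-\frac{\zeta^2}{4R^2}\Big)\|E_j\|_F^2.$$

Since $\|E_0\|_F^2\le R$, the choice of $T$ gives $\|E_T\|_F\le\eta/2$, a contradiction. So $\|C^{(j)}-Z^\star\|_F\le\omega+\eta/2\le\eta$ for some $j\le T$. By Theorem 3.4, this grid point is a centre.

By (9), passing to a child raises the dimension by at most $8R^2/\zeta^2$. Every node therefore has dimension at most $\bar d:=8R^2T/\zeta^2=\operatorname{poly}(\kappa)$. Its grid has at most
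$$\big(1+2\sqrt{R\bar d\bar r}/\omega\big)^{\bar d\bar r}=\exp(\operatorname{poly}(\kappa))$$
points. There are $\bar r$ trees, each of depth $T=\operatorname{poly}(\kappa)$, and the count follows. ■

**Lemma 4.2** *In Step 1, $|P-\psi_{J_k}|\le\delta_k$ on $[-1,1]^\nu$. Given the interpolation values, $t_i^k$ can be computed with $\exp(\operatorname{poly}(\kappa))\,k^{O(N)}$ arithmetic operations.*

*Proof* Write $D=D_k$ and $\psi=\psi_{J_k}$. Let $\mathcal I_j$ denote interpolation in the $j$th variable at the $D$ Chebyshev zeros. Its operator norm for the supremum norm is at most $1+\frac2\pi\log D\le D$ [16].

By Theorem 3.4(1) and Cauchy's estimate, $|\partial_j^D\psi|\le D!\,B$ on the cube. The monic polynomial with these zeros is bounded by $2^{1-D}$ on $[-1,1]$. The interpolation remainder formula therefore gives $|\psi-\mathcal I_j\psi|\le2^{1-D}B$. From

$$\psi-P=\sum_{j=1}^\nu\mathcal I_1\cdots\mathcal I_{j-1}(\psi-\mathcal I_j\psi)$$

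we obtain $|\psi-P|\le2NBD^N2^{-D}\le\delta_k$.

Let $\tilde P(t):=P(t)+\lambda_k\|t-t_i^{k-1}\|_2^2$. Its coefficients are found with $D^{O(N)}$ operations. On the cube $|\tilde P|\le B+1$, so Markov's inequality gives $|\partial_j\tilde P|\le D^2(B+1)$.

By Renegar [15], the feasibility of $s$ polynomial inequalities of degree at most $d\geq2$ in $\nu$ real variables can be decided with $(sd)^{O(\nu)}$ arithmetic operations and comparisons. Thus we can test whether a box meets $\{\tilde P\le v\}$ with $(ND)^{O(N)}$ operations.

Bisection on $v$ first gives a level with $\min\tilde P\le v\le\min\tilde P+\delta_k/2$, where the minimum is over the cube. Next, halve the sides of the cube in turn, always keeping a box that meets $\{\tilde P\le v\}$. Stop when every side is at most $\delta_k/(2ND^2(B+1))$. Any point of the last box is an admissible $t_i^k$. The number of tests is at most $k\operatorname{poly}(\kappa)$. ■

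We can now prove the main result. It is stated for the original data, with Gmajor run after the scaling (4).

**Theorem 4.3** *Let $p\in(0,1)$, $\mathcal A$, $b\ne0$, $\tau>0$ and $X^0$ be arbitrary, and let $\kappa\ge1$ satisfy (3). The sequence $\{X^k\}$ generated by Gmajor has the following properties.*

(1) *The values $F(X^k)$ are nonincreasing, and $F(X^k)-F^\star\le2^{-k}\|b\|_2^2$ for all $k\ge1$.*

(2) *The whole sequence converges to a global minimizer of (1).*

(3) *Computing $X^1,\dots,X^k$ takes at most $Kk^{N+2}$ applications of $\mathcal A$ and $\mathcal A^*$, at most $K+k$ SVDs, and at most $Kmn\,k^{cN}$ further operations. Here*
$$K=\exp\big((2\kappa)^c\big),\qquad N\le c\,\kappa^{4/(p(2-p))},$$
*and $c$ depends only on $p$.*

*Proof* Assume (4). For $i\ge1$, let $v_i^\star$ be the minimum over the cube of the function $\psi_\infty$ belonging to $C_i$, and let $\Theta_i$ be its set of minimizers. Put $v_0^\star:=F(0)$. Every $v_i^\star$ is at least $F^\star$. If $0$ is a global minimizer, then $v_0^\star=F^\star$. Otherwise an optimal factor exists, and Lemma 4.1 and Theorem 3.4 provide an index with $v_i^\star=F^\star$. In both cases

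$$\min_{i\ge0}v_i^\star=F^\star. \tag{13}$$

Theorem 3.4(2) and Lemma 4.2 give $\psi_{J_k}\le P+\delta_k$ and $P\le\psi_\infty+2\delta_k$ on the cube. Comparing $t_i^k$ with a point of $\Theta_i$ nearest to $t_i^{k-1}$, we obtain

$$v_i^k+\lambda_k\|t_i^k-t_i^{k-1}\|_2^2\le v_i^\star+\lambda_k\operatorname{dist}(t_i^{k-1},\Theta_i)^2+4\delta_k. \tag{14}$$

The squared diameter of the cube is at most $4N$. Also $4N\lambda_k=2^{-k-2}$ and $4\delta_k\le2^{-k-2}$. Therefore

$$v_i^\star\le v_i^k\le v_i^\star+2^{-k-1}, \tag{15}$$

and this holds trivially for $i=0$. By (6), (13), (15) and Step 2,

$$F(X^k)\le F(Y_{i_k}^k)\le v_{i_k}^k\le F^\star+2^{-k}.$$

Monotonicity is built into Step 2, so part (1) is proved.

For part (2), (13) and (15) show that every index with $v_i^\star=F^\star$ passes the test in Step 2 at every iteration. Every other index fails it for all large $k$. Since there are finitely many indices, $i_k$ is eventually equal to the least $i$ with $v_i^\star=F^\star$.

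We claim that $Y_i^k$ converges for this $i$. This is clear if $i=0$, so let $i\geq1$. The function $\psi_\infty$ is real analytic near the compact cube. The Łojasiewicz inequality [4, Theorem 6.4] then gives $A,\alpha>0$ such that, on the cube,

$$\operatorname{dist}(t,\Theta_i)\le A\,(\psi_\infty(t)-v_i^\star)^\alpha.$$

For $k\ge2$ we have $\psi_\infty(t_i^{k-1})\le v_i^{k-1}\le v_i^\star+2^{-k}$. Hence (14) and (15) imply

$$\|t_i^k-t_i^{k-1}\|_2^2\le A^22^{-2\alpha k}+8N2^{-k}.$$

So $t_i^k$ converges. Since $Z_{J_k}\to Z_\infty$ uniformly and $Z_\infty$ is continuous, $Y_i^k$ converges too.

If Step 2 accepts infinitely many candidates, then $X^k$ has the same limit as $Y_i^k$. Otherwise $X^k$ is eventually constant. In both cases, part (1) and the continuity of $F$ show that the limit is a global minimizer.

For part (3), Search and the construction of the core spaces use, per grid point, one evaluation of $\nabla f$, one SVD and $mn\operatorname{poly}(\kappa)$ other operations. Lemma 4.1 bounds the number of grid points, and hence $L$, by $\exp(\operatorname{poly}(\kappa))$.

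Iteration $j$ evaluates $\Phi$ or $\nabla\Phi$ at most
$$L(D_j^N+1)(J_j+1)\le\exp(\operatorname{poly}(\kappa))\,j^{N+1}$$
times. Each evaluation, together with its step (12), applies $\mathcal A$ and $\mathcal A^*$ at most once and needs $mn\operatorname{poly}(\kappa)$ other operations. Lemma 4.2 bounds the cost of the polynomial subproblems. Step 2 needs one evaluation of $F$, hence one SVD. Summing over $j\le k$ proves part (3). ■

The limit satisfies (2), as one sees by differentiating $t\mapsto F(tX)$ at $t=1$. The theorem also improves the dependence on the tolerance for approximate stationarity, where the usual dimension-free bound is $O(\delta^{-2})$. Let $\partial F$ denote the limiting subdifferential.

**Corollary 4.4** *Assume (4) and let $0<\delta\le1/2$. A matrix $X^+$ with*
$$F(X^+)\le F^\star+\delta^2\qquad\text{and}\qquad\operatorname{dist}(0,\partial F(X^+))\le\delta$$
*is obtained with $\exp(\operatorname{poly}(\kappa))(\log(1/\delta))^{N+2}$ applications of $\mathcal A$ and $\mathcal A^*$ and one proximal step.*

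*Proof* Take $k=\lceil\log_2(8/\delta^2)\rceil$. Let $X^+$ minimize
$$\langle\nabla f(X^k),X-X^k\rangle+\|X-X^k\|_F^2+\frac\tau p\|X\|_p^p,$$
and put $\Delta=X^+-X^k$. Since $\|\mathcal A\|\le1$, we have $F(X^+)\le F(X^k)-\frac12\|\Delta\|_F^2$. Theorem 4.3 then gives the value bound and $\|\Delta\|_F\le\delta/2$. Fermat's rule gives $(\mathcal A^*\mathcal A-2I)\Delta\in\partial F(X^+)$, and this matrix has Frobenius norm at most $\delta$. ■

*Remark 2* In matrix completion, $\|\mathcal A\|\le1$ for every sampling pattern. Suppose that $b$ consists of entries of a rank-$s$ matrix $M$, and that $\tau=\gamma\,\sigma_s(M)^{2-p}$ with $0<\gamma\le1$. Then (3) holds with $\kappa=\gamma^{-1}(\|M\|_F/\sigma_s(M))^{2-p}$. This is bounded in terms of $\gamma$, the rank and the condition number of $M$. Similarly, the rule for $\tau$ in [12, Theorem 2.8], with $X_0=0$ and rank bound $s$, allows $\kappa=(2s/p)^{1-p}$.

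## 5. Two negative results

We first explain why the conclusion of Theorem 4.3 cannot be obtained for Smajor itself. With $W_k:=(X^k(X^k)^{\mathrm T}+\epsilon_k^2I)^{p/2-1}$, that method is given by [12, (29) and (32)]:

$$\nabla f(X^{k+1})+\tau W_kX^k+\tau\rho_k(X^{k+1}-X^k)=0,\qquad\epsilon_{k+1}=\frac{\rho_k\epsilon_k}{\rho_k+\operatorname{Tr}W_k},\qquad\rho_k\ge\|W_k\|.$$

**Proposition 5.1** *Let $p\in(0,1)$, $m=n=2$, $\tau=1$ and $f(X)=\frac12\|X-\operatorname{Diag}(2,0)\|_F^2$. Start Smajor from $X^0=\operatorname{Diag}(2,0)$ with $0<\epsilon_0\le1/20$. For every admissible choice of $\{\rho_k\}$, the iterates converge to a matrix violating (2).*

*Proof* By induction, $X^k=\operatorname{Diag}(x_k,0)$ with

$$x_{k+1}=x_k-\frac{x_k-2+x_k(x_k^2+\epsilon_k^2)^{p/2-1}}{1+\rho_k}.$$

We have $\epsilon_k^{p-2}\le\operatorname{Tr}W_k\le2\rho_k$ and $0<\epsilon_k\le1$. Thus
$$\epsilon_k-\epsilon_{k+1}\ge\frac{\epsilon_k^{p-1}}{3\rho_k}\ge\frac1{3\rho_k},$$
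and $\sum_k1/\rho_k\le3\epsilon_0\le0.15$.

As long as $x_k\in[1,3]$, we have $|x_{k+1}-x_k|\le2/\rho_k$. By induction all $x_k$ lie in $[1.7,2.3]$, and they converge to some $x$ in this interval. At the limit, the left-hand side of (2) equals $x(x-2+x^{p-1})$. This is positive because $x^{p-1}\ge1/x>0.4$. ■

So part (2) of [12, Theorem 4.3] does not hold as stated. Its proof lets the term $\rho_k\langle X^{k+1}-X^k,X^k\rangle$ tend to zero, which can fail when $\rho_k$ is unbounded.

The second result concerns the growth of $K$. It adapts the concavity argument of [5] to matrices and refers to the Turing model.

**Proposition 5.2** *Fix $p\in(0,1)$. Given rational data, a number $\kappa\geq1$ satisfying (3), and $\delta>0$, consider the task of finding $X$ with $F(X)\le F^\star+\delta\|b\|_2^2$.*

(1) *Unless $\mathrm P=\mathrm{NP}$, it cannot be done in time polynomial in the input length, $\kappa$ and $1/\delta$.*

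(2) *Under the exponential time hypothesis [10], it cannot be done in time $\exp(\kappa^{o(1)})$ times a polynomial in the input length and $1/\delta$.*

*Proof* We reduce from one-in-three satisfiability, which is NP-complete [17]. For a formula with $d$ variables, index the rows and columns of $X$ by the $2d$ literals, and write $x_l:=X_{ll}$. Let the components of $\mathcal A(X)-b$ be:

- $x_l+x_{\bar l}-1$ for each variable;
- $x_{l_1}+x_{l_2}+x_{l_3}-1$ for each clause;
- all off-diagonal entries of $X$.

Put $\gamma:=\frac13\big((1/8)^p+(7/8)^p-1\big)\in(0,\frac13)$ and $\xi:=(\gamma/(3d))^{1/p}<1/9$. Choose positive rationals $\tau\le p\xi^2/(2(d+1))$ and $\delta\le\tau\gamma/(p\|b\|_2^2)$. They can be chosen so that $1/\tau$, $1/\delta$ and $\kappa$ are polynomial in the size of the formula.

Suppose that the formula has a solution. The corresponding diagonal matrix shows that $F^\star\le\tau d/p$. Any admissible output $X$ therefore satisfies $\|X\|_p^p\le d+\gamma$ and $\|\mathcal A(X)-b\|_2\le\xi$.

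The off-diagonal part of $X$ has norm at most $\xi$. By Weyl's inequality, the ordered numbers $|x_l|$ are within $\xi$ of the singular values of $X$. Also $|1-x_l|\le|x_{\bar l}|+\xi$. Using subadditivity of $t^p$ and summing over the positive literals, we get

$$\sum_l\big(|x_l|^p+|1-x_l|^p-1\big)\le\gamma+3d\xi^p=2\gamma.$$

Each summand is nonnegative, and it is at least $3\gamma$ when $\operatorname{dist}(x_l,\{0,1\})\ge1/8$. Rounding therefore defines an assignment in which every literal $l$ has truth value within $1/8+\xi$ of $x_l$. In each clause, the number of true literals differs from $1$ by at most $3/8+4\xi<1$. So the assignment is a solution.

Rounding the output and checking it thus decides the formula. This proves (1). An algorithm as in (2) would decide 3-SAT instances of size $s$ in time $\exp(s^{o(1)})$, contrary to the exponential time hypothesis. ■

## 6. Concluding remarks

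For the $l_2^2$-$l_p^p$ matrix problem with arbitrary data, we have strengthened the guarantee of first-order accumulation points to convergence of the whole sequence to a global minimizer. The number of operator applications is polylogarithmic in the reciprocal accuracy and independent of the dimensions. The penalty is responsible for both parts of the argument. It forces the gradient to reveal any part of a minimizer that a subspace misses, and it makes the factorized objective strongly convex in all but boundedly many directions near that minimizer.

The method uses no vanishing smoothing parameter, so it avoids the stalling in Proposition 5.1. Krämer [11] observed a related failure under rapid smoothing decay for reweighted least squares.

We have not optimized the power of $\kappa$ in $\log K$. We also do not know whether the exponent of $\log(1/\delta)$ can be made independent of $\kappa$.
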